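# LAMINATED JUNCTIONS IN POLYHARMONIC CONTROL PROBLEMS WITH A STATE CONSTRAINT OF ORDER THREE OR MORE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Junction conditions are derived for a model class of distributed control problems in $d\ge2$ variables with a state constraint of order $p\ge3$. The optimality system is the obstacle problem for $(-\Delta)^p$. It is shown that, for generic smooth positive loads, the active region is never joined to an unconstrained region across a single smooth surface. For odd $p$ no smoothness of the surface need be assumed: generically, further contacts accumulate at every interior boundary point of the active region.

A stable kind of junction is then described, for every $p\ge3$. Suppose that the load is close to a positive constant in a Hölder norm, and that the state is close in $L^2$ to an explicit one-dimensional profile. Then the active region has locally a $C^{1,\alpha}$ boundary, and the rest of the contact set consists of infinitely many disjoint hypersurfaces. These converge to the boundary geometrically, with a ratio depending only on $p$, and they carry the whole singular part of the multiplier.

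## 1. Introduction

The manner in which an optimal state meets its constraint has been studied since the work of Bryson, Denham and Dreyfus [1]. Jacobson, Lele and Speyer [2] found that the sign of the multiplier obstructs the ordinary junction of an interior arc with a boundary arc when the order of the constraint is odd and greater than one. Robbins [3] showed, for third order, how a boundary arc can be reached nevertheless: the trajectory first touches the boundary infinitely often. Related examples are due to Milyutin [4], and Borisov, Gael and Zelikin [5] constructed manifolds of such extremals. All of this concerns ordinary differential equations.

For an elliptic state equation the junction time is replaced by an unknown set, a free boundary. Casas [6] showed that the multiplier is again a measure. Bergounioux and Kunisch [7], for order two, assumed a regular active set and resolved this measure into a volume density and a density on the junction surface. Regularity of the surface itself was proved by Caffarelli [8] for order one, at points where the contact set is thick. For order two, Aleksanyan [9] proved it near a one-dimensional profile, under a geometric hypothesis. For higher orders there are results on the regularity and the support of the state, such as those of Schild [10] and Bernis [11]. We know of no regularity theorem for the free boundary when $p\ge3$ and $d\ge2$.

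In this paper we obtain two results for the polyharmonic model problem. The first (Theorems 1 and 2) carries the obstruction of [2] to several variables and to both parities. For generic smooth positive loads, a junction across one smooth surface does not occur at any order $p\ge3$. At odd orders the same is true of a junction across an arbitrary set.

The second and main result (Theorem 4) is a regularity theorem for a free boundary with infinitely many components. Its hypotheses are closeness of the state in $L^2$ to an explicit profile, at one scale, and closeness of the load to a positive constant in a Hölder norm. Nothing is assumed about the contact set. The conclusion describes the contact set and the multiplier completely in a smaller neighborhood. We call such a junction *laminated*. For $p=3$ the profile is the trajectory of Robbins.

The proof follows the general plan of improvement of flatness, as does [9]. Here, however, the profile is invariant only under a discrete group of dilations, and infinitely many free surfaces must be linearized at once. The surface terms in the linearized problem are an instance of Kawasaki's envelope effect [12]. We also borrow the counting of sign changes from the theory of cyclic feedback systems and invariant cones [13], [14], and a scaling argument from Simon [15].

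In summary, in this class of problems the smooth single-surface junction is exceptional and the laminated junction is stable. We do not prove that every junction point of a generic problem is laminated.

## 2. Preliminaries

The basic problem is the following.

**Problem (I)**

$$\text{Minimize}\quad \int_D\left(\tfrac12|u|^2+fy\right)dx \tag{1}$$

subject to

$$\mathcal Dy=u,\qquad y-y_0\in H^p_0(D), \tag{2}$$

and the state constraint

$$y\ge0\quad\text{in }D. \tag{3}$$

Here,

- $\mathcal D$ is $\Delta^{p/2}$ for even $p$ and $\nabla\Delta^{(p-1)/2}$ for odd $p$;
- $p$ is the order of the constraint, and $n=2p$;
- $f$ is a given function, called the load;
- $x=(x',x_d)$, and $e_d$ is the last coordinate vector;
- $a(v,\varphi)=\int\nabla^pv\cdot\nabla^p\varphi$;
- $\|v\|_{x,r}^2=r^{-d}\int_{B_r(x)}v^2$, and $\|v\|_r=\|v\|_{0,r}$.

**Assumptions**

1. $p\ge3$, $d\ge2$, and $D\subset\mathbb R^d$ is a bounded smooth domain.
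2. $y_0\in H^p(D)$ is fixed, and $y_0\ge0$.
3. All loads are bounded.

Problem (I) has a unique solution, which depends continuously in $H^p$ on $f\in L^2$. With

$$\mu=(-\Delta)^py+f, \tag{4}$$

it is characterized by

$$\langle\mu,\varphi\rangle\ge0\quad\text{whenever }\varphi\in H_0^p,\ y+\varphi\ge0. \tag{5}$$

**Notes**

1. By a *solution* in an open set we mean any nonnegative $y\in H^p_{\rm loc}$ satisfying (5) for compactly supported $\varphi$. Equivalently, the multiplier $\mu$ is a nonnegative measure and $\langle\mu,\zeta y\rangle=0$ for every cutoff $\zeta$. Only the statements about generic or perturbed loads use the boundary condition.

2. If $y$ is a solution, $O$ is orthogonal and $c,r>0$, then $y(x_0+rOx)/c$ is a solution with load $r^nf(x_0+rOx)/c$.

3. Let $\chi$ be a standard cutoff for $B_{R/2}\subset B_R$. Leibniz' rule and interpolation give the usual inequality
$$a(w,\chi^nw)\ge\tfrac12\int\chi^n|\nabla^pw|^2-CR^{-n}\int_{B_R}w^2. \tag{6}$$
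If $w=y_1-y_2$ is the difference of two solutions, we test (5) with $\mp\chi^nw$ and add, obtaining
$$\tfrac12\int\chi^n|\nabla^pw|^2+\int\chi^n(f_1-f_2)w\le CR^{-n}\int_{B_R}w^2. \tag{7}$$
In particular, if solutions and their loads converge in $L^2_{\rm loc}$, the solutions converge in $H^p_{\rm loc}$ to a solution.

The *active region* $A$ is the largest open set on which $y=0$. A *junction point* is a point of $\partial A$ interior to the domain. It is *simple* if $\operatorname{supp}\mu\subset\bar A$ in some neighborhood of it. This holds, for example, if $y$ is continuous and positive outside $\bar A$ there. It is *smooth and simple* if, in addition, $A$ is locally one side of a $C^\infty$ hypersurface.

## 3. Summary of previous results

### 3.1. The junction condition of Jacobson, Lele and Speyer

In one variable, with $f=1$, suppose that $y=0$ for $t\le0$ and $y>0$ for small $t>0$. There

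$$y=(-1)^p\left[\nu\frac{t^{n-1}}{(n-1)!}-\frac{t^n}{n!}\right], \tag{8}$$

where $\nu\ge0$ is the mass of $\mu$ at the junction. For odd $p$, feasibility forces $\nu=0$. This is the obstruction of [2] in the present setting. For even $p$ there is no conflict of signs.

### 3.2. The obstacle problem without a sign condition

We use the following known result once, in Section 4.2.

**Proposition.** *Let $v\in W^{2,q}$ for all finite $q$, and let $\Delta v=f1_{\{v\ne0\}}$ near $x_1\in\partial\{v\neq0\}$, with $f$ smooth and positive. Suppose that $\{v=0\}$ contains a ball having $x_1$ on its boundary. Then, near $x_1$, the set $\{v=0\}$ is one closed side of a $C^\infty$ hypersurface.*

The $C^1$ regularity is contained in Andersson, Lindgren and Shahgholian [16, Theorem 2]. The passage to $C^\infty$ is classical [8], [17].

## 4. Simple junctions are exceptional

### 4.1. Smooth junctions of any order $p\ge3$

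Let $X$ be the set of strictly positive functions in $C^\infty(\bar D)$. It is a Baire space.

**Theorem 1.** *There is a residual set $X_0\subset X$ such that, for $f\in X_0$, the solution of (I) has no smooth and simple junction point.*

*Proof.* Consider cylinders $Q=B'\times(b_1,b_2)\Subset D$ with rational data, allowing permutations and reflections of the axes. For a positive integer $M$, let $F(Q,M)$ consist of those $f\in X$ for which there is a graph $x_d=\gamma(x')$ with the following properties:

- $\|\gamma\|_{C^{p,1}(B')}\le M$ and $b_1+1/M\le\gamma\le b_2-1/M$;
- in $Q$, $y=0$ below the graph and $\mu=0$ above it.

The graph is unique, because $\mu=f>0$ on $A$. By the Arzelà–Ascoli theorem, $F(Q,M)$ is closed. Let $X_0$ be the complement of the union of the boundaries of these countably many closed sets.

Suppose that $f\in X_0$ has a smooth and simple junction point. Then $f$ is interior to some $F(Q,M)$, with $\gamma$ smooth. Put $t=x_d-\gamma(x')$. Boundary regularity for the Dirichlet problem shows that $y$ is smooth up to the graph from above. Thus, in $Q$,

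$$\mu=f1_{\{t<0\}}+\nu(x')\delta(t),$$

with $\nu\ge0$ smooth. Choose a ball $B''\Subset B'$ on which either $\nu\equiv0$ or $\inf\nu>0$.

Take $0\le\chi\in C_c^\infty(Q)$, equal to one near a point of the graph over $B''$. Set

$$\psi=\chi t_+^p,\qquad\varphi=(-\Delta)^p(\chi t^p),\qquad\Lambda=(-\Delta)^p\psi-\varphi1_{\{t>0\}}.$$

The distribution $\Lambda\in H^{-p}$ is supported on the graph. Its highest transversal term is $(-1)^pp!\,\chi|\nabla t|^n\delta^{(p-1)}(t)$. Since $p\ge3$,

$$t^2\Lambda\ne0\quad\text{over }B''. \tag{9}$$

For small $s>0$, let $y_s=y+s\psi+sw_s$ solve (I) with load $f_s=f-s\varphi$. Its multiplier is

$$\mu_s=\mu-s\varphi1_{\{t<0\}}+s\Lambda_s,\qquad\Lambda_s=\Lambda+(-\Delta)^pw_s. \tag{10}$$

We claim that $w_s\to0$ in $H_0^p$. Let $\zeta\in C_c^\infty(Q)$ satisfy $0\le\zeta\le1$ and equal one near $\operatorname{supp}\chi$. From (5) and $\langle\mu,\psi\rangle=0$,

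$$\langle\mu,w_s\rangle=s^{-1}\langle\mu,y_s-y\rangle\ge s^{-1}\langle\mu,\zeta y_s\rangle\ge\int_{t<0}\zeta fw_s,$$

and $w_s=y_s/s\ge0$ where $t<0$. Also $\langle\mu_s,w_s\rangle\le0$, since $y+s\psi$ is feasible. Therefore

$$a(w_s,w_s)+\frac1s\int_{t<0}\zeta fw_s\le\int_{t<0}\varphi w_s-\langle\Lambda,w_s\rangle. \tag{11}$$

It follows that $w_s$ is bounded, and that each weak limit $w$ vanishes below the graph near $\operatorname{supp}\chi$. Translating $w$ slightly upward shows that $\langle\Lambda,w\rangle=0$. The right side of (11) thus tends to zero, which proves the claim. Hence $\Lambda_s\to\Lambda$ in $H^{-p}$.

For small $s$ we have $f_s\in F(Q,M)$, with a graph $\gamma+h_s$. By compactness and uniqueness of the graph, $h_s\to0$ in $C^p$. In $Q$, (10) reads

$$s\Lambda_s=\nu_s-\nu\delta(t)+f_s\left(1_{\{t<h_s\}}-1_{\{t<0\}}\right), \tag{12}$$

where $\nu_s$ is a measure on $\{t=h_s\}$.

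Test (12) with $g(x')(t-h_s)$, cut off away from the graphs, where $g$ is supported in $B''$ and bounded in $C^p$. This gives

$$\int g\left(\nu h_s-\tfrac12\bar f_sh_s^2\right)dx'=O(s),$$

where $\bar f_s(x')$ is an average of values of $f_s$. Let $0\le g_0\in C_c^\infty(B'')$. Take $g=g_0$ if $\nu\equiv0$, and $g=g_0h_s$ otherwise. In both cases $\int g_0h_s^2=O(s)$.

Finally test (12) with $\xi(x)\,t(t-h_s)$, where $\xi\in C_c^\infty(Q)$ is supported over $B''$. Both surface terms disappear. With $g_0=1$ on the projection of $\operatorname{supp}\xi$,

$$|\langle\Lambda_s,\xi t(t-h_s)\rangle|\le Cs^{-1}\int g_0|h_s|^3\longrightarrow0.$$

Thus $\langle\Lambda,\xi t^2\rangle=0$, contradicting (9). ∎

### 4.2. Arbitrary junctions of odd order

**Theorem 2.** *Let $p\ge3$ be odd.*

(i) *For any solution, $\mu(B_r(x))\le Cr^d\sup|f|$ whenever $x\in\bar A$ and $B_{2r}(x)\Subset D$. In particular, $\mu$ has no singular part on $\bar A$.*

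(ii) *For $f\in X_0$ the solution of (I) has no simple junction point. That is, every junction point is a limit of points of $\operatorname{supp}\mu\setminus\bar A$.*

*Proof.* (i) Since $p$ is odd, $\Delta^py=f-\mu\le\sup|f|$. Let $x\in A$, mollify $y$, and take spherical means about $x$. A smooth radial function vanishing near the center satisfies

$$h(r)=\int_0^r\rho^{1-d}\int_0^\rho s^{d-1}\Delta h(s)\,ds\,d\rho.$$

Applying this $p$ times and removing the mollification gives $\int_{B_{2r}(x)}y\le Cr^{n+d}\sup|f|$. The bound extends to $x\in\bar A$ by continuity. As $y\ge0$, testing (4) with a cutoff proves (i).

(ii) Near a simple junction point, $\mu$ is a bounded function by (i). Hence $y\in W^{n,q}$ there for every finite $q$. Its derivatives of order less than $n$ vanish on $\bar A$, and those of order $n$ vanish almost everywhere on $\bar A$. Thus $v=\Delta^{p-1}y$ vanishes on $\bar A$ and satisfies $\Delta v=f1_{D\setminus\bar A}$. Since $\Delta v=0$ almost everywhere on $\{v=0\}$, the set $\{v=0\}\setminus\bar A$ is null.

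Choose a nearby ball in $A$ touching $\partial A$ at a point $x_1$. If $v$ vanished near $x_1$, then $\bar A$ would contain a neighborhood of $x_1$, and $x_1$ would belong to $A$. So the Proposition applies at $x_1$. The set $\{v=0\}\setminus\bar A$ is null and relatively open in one closed side of a hypersurface, hence empty near $x_1$. Therefore $x_1$ is smooth and simple, contrary to Theorem 1. ∎

## 5. The profile and its linearization

### 5.1. Construction of the profile

**Theorem 3.** *There are $\lambda>1$, $m>0$ and $Y\in C^{n-2}(\mathbb R)$ such that $Y=0$ for $t\le0$, $Y(\lambda t)=\lambda^nY(t)$, and, with $t_k=\lambda^k$,*

$$(-1)^pY^{(n)}+1=1_{\{t<0\}}+m\sum_{k\in\mathbb Z}t_k\delta(t-t_k). \tag{13}$$

*For $t>0$ the function $Y$ is positive, except that $Y(t_k)=0<Y''(t_k)$.*

*Proof.* Put

$$N(\omega)=\prod_{j=1}^n|j+i\omega|,\qquad\Phi(\omega)=\sum_{j=1}^n\arctan\frac j\omega,\qquad F(\tau)=\sum_{l\ge1}\frac{N(\omega)}{N(l\omega)}\cos(l\tau+\Phi(l\omega)).$$

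For $\omega\ge4$ we have $|j+i\omega|/|j+il\omega|\le\min\{1,(1+j^2/16)^{1/2}/l\}$. Consequently

$$\prod_{j=1}^J\frac{|j+i\omega|}{|j+il\omega|}\le\begin{cases}2.1\,l^{-4},&J\ge4,\\6\,l^{-6},&J\ge6.\end{cases} \tag{14}$$

The terms with $l\ge2$ therefore contribute less than $1/4$ to $F$ and $F'$, and less than $1/2$ to $F''$.

The function $\Phi$ decreases to zero, and $\Phi(4)>4>5\pi/4$. By the intermediate value theorem we may fix $\omega>4$ with $3\pi/4<\Phi(\omega)<5\pi/4$ and $F'(0)=0$. Every critical point of $F$ lies on one of the two arcs $|\sin(\tau+\Phi(\omega))|<1/4$. On these arcs $F''$ has the sign of $-\cos(\tau+\Phi(\omega))$. Hence $0$ is the only minimum point modulo $2\pi$, and $F''(0)>0$.

Set $\lambda=e^{2\pi/\omega}$ and, for $t>0$,

$$Y(t)=c\,t^n\left[F(\omega\log t)-F(0)\right],\qquad c^{-1}=\tfrac12N(\omega)+(-1)^pn!\,F(0). \tag{15}$$

Here $c>0$, since $N(\omega)>4\,n!$ and $|F(0)|<2$. With $s=\log t$, the $n$-th derivative in $t$ of $t^nz(s)$ is $\prod_{j=1}^n(\partial_s+j)z$. Moreover,

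$$(-1)^p\prod_{j=1}^n(\partial_s+j)F(\omega s)=N(\omega)\sum_{l\ge1}\cos l\omega s=\frac{N(\omega)}2\Big[\log\lambda\sum_k\delta(s-k\log\lambda)-1\Big].$$

This gives (13) for $t>0$. No mass occurs at zero, because $Y^{(j)}=O(t^{n-j})$ for $j<n$. ∎

From now on $Y$ is the function (15). We write

$$Y_\theta(t)=\theta^nY(t/\theta),\qquad Z=tY'-nY=-\partial_\theta Y_\theta|_{\theta=1}.$$

For $\theta>0$ and a unit vector $e$, the function $Y_\theta(x\cdot e)$ is a solution with load one.

### 5.2. Two linear problems

In problem (L), let $V$ consist of the $H^p_{\rm loc}$ functions vanishing on $\{x_d\le0\}$ and on all the planes $x_d=t_k$. Let

$$b(w,\varphi)=\sum_k\kappa_k\int_{x_d=t_k}\partial_dw\,\partial_d\varphi\,dx',\qquad\kappa_k=\frac{mt_k}{Y''(t_k)}=\kappa_0t_k^{3-n}.$$

In problem (L$_0$), let $V$ consist of the $H^p_{\rm loc}$ functions vanishing on the single plane $x_d=0$, and let $b=0$. In either case a solution is a function $w\in V$ such that

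$$a(w,\varphi)+b(w,\varphi)=0\quad\text{for all compactly supported }\varphi\in V. \tag{16}$$

The trace inequality on each strip $t_{k-1}<x_d<t_k$, followed by Hardy's inequality, shows that $b$ is locally bounded in the $H^p$ norm on $V$.

Compactly supported members of $V$ can be approximated by smooth ones, which for (L) vanish near $\{x_d\le0\}$. Indeed, Hardy's inequality permits the latter cutoff. One then mollifies in $x'$, mollifies in $x_d$, and subtracts the small smooth traces, multiplied by fixed bumps, on the finitely many planes concerned.

**Lemma 1.** *There is $\alpha_p\in(0,1]$, with $\alpha_3=1$, having the following property. A solution of (L) in $\mathbb R^d$ which depends only on $t=x_d$, and satisfies $\|w\|_R=O(R^\beta)$ as $R\to\infty$ for some $\beta<n+\alpha_p$, is a linear combination of $Y'$ and $Z$.*

*Proof.* A solution depending only on $t$ is a polynomial of degree at most $n-1$ on each $(t_k,t_{k+1})$. It is of class $C^{n-3}$ for $t>0$, and

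$$w(t_k)=0,\qquad w^{(n-2)}(t_k^+)-w^{(n-2)}(t_k^-)=(-1)^p\kappa_kw'(t_k). \tag{17}$$

Call any function on $t>0$ with these properties a spline. By (13), $Y'$ and $Z$ are splines. A spline is determined by the arbitrary vector

$$c(w)=(w',\dots,w^{(n-2)})(1^+)\in\mathbb R^{n-2},$$

since on each successive interval the missing derivative is fixed by the zero at the other end.

The operation $w\mapsto\lambda^{-n}w(\lambda\,\cdot)$ induces an invertible linear map $T$ of $\mathbb R^{n-2}$. The vectors $c(Z)$ and $c(Y')$ are eigenvectors, with eigenvalues $1$ and $\lambda^{-1}$. Write $\mathbb R^{n-2}=E_+\oplus E$, where the summands correspond to eigenvalues of modulus $>1$ and $\le1$. We shall prove that

$$\dim E_+\ge p-3. \tag{18}$$

This suffices, for the following reason. The splines in $E_+\oplus\operatorname{span}(Y',Z)$ satisfy $w^{(j)}=O(t^{n-1-j})$ at zero, and so solve (L). On the other hand, if a solution has $w'(1)=\dots=w^{(p-1)}(1)=0$, testing with $w1_{\{t<1\}}$ times a cutoff in $x'$ gives $w=0$. The solutions thus form a space of dimension at most $p-1$, which by (18) must be $E_+\oplus\operatorname{span}(Y',Z)$. Let $\lambda^{\alpha_p}$ be the least of $\lambda$ and the moduli of the eigenvalues on $E_+$. The growth hypothesis gives $|T^kc(w)|=O(\lambda^{k(\beta-n)})$, which excludes a component in $E_+$.

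For $p=3$, (18) is trivial, and the dimension count gives $E_+=0$. Let $p\ge4$. Denote by $S(c)$ the number of sign changes of $c$, zeros being deleted, and put

$$K=\{c:S(c)\le p-4\}.$$

This is a closed symmetric cone containing a coordinate subspace of dimension $p-3$. Vectors without zero entries are dense in it. We prove (18) by showing that $K\cap E=\{0\}$.

*(a) The vector $c(Z)$ is not in $K$.* For $k\le n-4$, differentiation of (15) and the first bound in (14) show that $Z^{(k)}(e^s)$ is a positive multiple of

$$\cos(\omega s+\vartheta_k)+r_k(s),\qquad|r_k|<\tfrac12,\qquad\vartheta_k=\frac{(k+1)\pi}2+\sum_{j\le n-k}\arctan\frac j\omega.$$

The $\vartheta_k$ increase in steps smaller than $\pi/2$, from $\vartheta_0<7\pi/4$ to $\vartheta_{n-4}>(p-2)\pi$. So for each $i=2,\dots,p-2$ there is an index $k\ge1$ with $|\vartheta_k-i\pi|\le\pi/4$, and then $Z^{(k)}(1)$ has the sign $(-1)^i$. This yields $p-4$ sign changes up to the last such index $k^*$.

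The polynomial $Z^{(k^*)}$ has at least two zeros in $(1,\lambda)$, since its sign at $\sqrt\lambda$ is opposite to its sign at both ends. Descartes' rule gives two further sign changes among $Z^{(k^*)}(1^+),\dots,Z^{(n-1)}(1^+)$. Dropping the last entry leaves $S(c(Z))\ge p-3$.

*(b) $T(K)\subset K$ and $T^n(K\setminus\{0\})\subset\operatorname{int}K$.* Apart from a positive diagonal factor, $T=JM$. Here $M$ carries the data from $1^+$ to $\lambda^-$, and $J$ performs the jump (17).

Suppose that $c(w)\in K$ and that $w$ has degree $q\ge n-2$ on $(1,\lambda)$. By the Budan–Fourier theorem, $(w,w',\dots,w^{(q)})$ has at most $p-3$ sign changes throughout this interval. Just to the left of $\lambda$, every entry that vanishes at $\lambda$ has the sign opposite to its successor. Applied to $w$, this shows that $(w',\dots,w^{(q)})$ has at most $p-4$ changes there. It also shows that the entries vanishing at $\lambda$ have the signs giving the largest possible count. Hence $Mc(w)\in\operatorname{int}K$. By density, $M(K)\subset K$.

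Next suppose that $c\in K$ and that neither $c$ nor $Jc$ has a zero entry. Only the last sign can change, and if it does, it becomes that of $(-1)^pc_1$. In that case $S(Jc)\le p-3$ and $S(Jc)\equiv p\pmod2$, so $S(Jc)\le p-4$. By density, $J(K)\subset K$.

Both maps are invertible, so they also preserve $\operatorname{int}K$. Finally, a nonzero spline cannot have degree at most $n-3$ on $n$ consecutive intervals, for it would be a single polynomial there, with too many zeros. This proves (b).

*(c) $K\cap E=\{0\}$.* Otherwise, by (b), there is $c\in E\cap\operatorname{int}K$. If $T^kc\to0$, then for small $\delta>0$ we get $\delta c(Z)=\lim T^k(c+\delta c(Z))\in K$, contrary to (a).

If $T^kc\not\to0$, the Jordan form shows that $T^kc/|T^kc|$ has a limit point in $K\cap E_1$. Here $E_1$ is the real subspace generated by the eigenvectors whose eigenvalues have modulus one. On $E_1$, arbitrarily high powers of $T$ approach the identity. Therefore $T^{-n}(K\cap E_1)\subset K$, and (b) gives $(K\cap E_1)\setminus\{0\}\subset\operatorname{int}K$. This nonempty symmetric set is thus open and closed in $E_1\setminus\{0\}$, so it is all of $E_1\setminus\{0\}$. It then contains $c(Z)$, again contrary to (a). ∎

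### 5.3. An estimate in several variables

Define a space $\mathcal P$ of solutions, and a range of exponents, by

$$\begin{aligned}
\text{(L)}:&\quad\mathcal P=\operatorname{span}\{Z,\ Y',\ x_1Y',\dots,x_{d-1}Y'\},&&n<\beta<n+\alpha_p;\\
\text{(L}_0):&\quad\mathcal P=\{x_dq(x)+c(x_d)_+^{n-1}:\deg q\le n-2\},&&n-1<\beta<n.
\end{aligned}$$

**Lemma 2.** *For either problem, if $w$ is a solution in $B_1$ with $\|w\|_1\le1$, then*

$$\min_{\ell\in\mathcal P}\|w-\ell\|_\rho\le C_\beta\,\rho^\beta,\qquad\rho=1,\lambda^{-1},\lambda^{-2},\dots \tag{19}$$

*Proof.* We first show that an entire solution with $\|w\|_R=O(R^\beta)$ belongs to $\mathcal P$. Since $b(w,\chi^nw)\ge0$, inequality (6) bounds local $H^p$ norms of solutions by $L^2$ norms. In particular $\|\nabla w\|_{R/2}\le CR^{-1}\|w\|_R$. Difference quotients in $x'$ are solutions, and hence so are derivatives in $x'$. Each derivative lowers the growth by one power. Thus $w$ is a polynomial in $x'$.

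For (L), a coefficient of the highest degree $j$ is a solution depending only on $x_d$, with growth $R^{\beta-j}$. Lemma 1 gives $j\le1$, and shows that the coefficients of degree one are multiples of $Y'$. After these terms are subtracted, Lemma 1 applies to the remainder.

For (L$_0$), descending induction on the degree in $x'$ shows that $w$ is a polynomial on each side of the plane. Its degree is at most $n-1$. By (16), $\Delta^pw$ contains no derivative of $\delta(x_d)$. The two polynomials therefore differ by a multiple of $x_d^{n-1}$, and $w\in\mathcal P$.

Now suppose that (19) fails. Then there are solutions $w_j$ and radii $\rho_j\to0$ for which

$$M_j=\rho_j^{-\beta}\min_{\ell\in\mathcal P}\|w_j-\ell\|_{\rho_j}\to\infty,$$

and for which the corresponding quantity at every larger admissible radius is at most $M_j$. Let $\ell_j$ attain the minimum, and put $v_j=(w_j-\ell_j)(\rho_j\,\cdot)/(M_j\rho_j^\beta)$.

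Then $\|v_j\|_1=1$, and $v_j\perp\mathcal P$ in $L^2(B_1)$. The distance of $v_j$ from $\mathcal P$ in $\|\cdot\|_R$ is at most $R^\beta$ for $1\le R=\lambda^k\le1/\rho_j$. The space $\mathcal P$ has a basis homogeneous under $x\mapsto\lambda x$, with degrees less than $\beta$. Summing the differences of the projections at successive radii therefore gives $\|v_j\|_R\le CR^\beta$.

A subsequence converges in $L^2_{\rm loc}$ to an entire solution. This limit belongs to $\mathcal P$, is orthogonal to $\mathcal P$, and has norm one, which is impossible. ∎

## 6. Derivation of the junction conditions

### 6.1. Passage to the limit

**Lemma 3.** *Let $y_j$ and $P_j$ be solutions in $B_1$, and let $\mu_j$ be the multiplier of $P_j$. Suppose that $\|y_j-P_j\|_1\le\varepsilon_j\to0$, and that the loads differ uniformly by $o(\varepsilon_j)$. Then a subsequence of $w_j=(y_j-P_j)/\varepsilon_j$ converges weakly in $H^p_{\rm loc}$ to some $w$ with $\|w\|_1\le1$. If $\psi_j\to\psi$ in $H^p_{\rm loc}$ and $P_j+\varepsilon_j\psi_j\ge0$, then for every cutoff $0\le\zeta\le1$,*

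$$a(w,\zeta(w-\psi))+\limsup_j\varepsilon_j^{-1}\langle\mu_j,\zeta(w_j-\psi_j)\rangle\le0. \tag{20}$$

*Moreover,*

$$0\le\langle\mu_j,\zeta w_j\rangle=O(\varepsilon_j). \tag{21}$$

*Proof.* Compactness follows from (7). Test the inequality for $y_j$ with $\varepsilon_j\zeta(\psi_j-w_j)$ and divide by $\varepsilon_j^2$. The term $\int\zeta|\nabla^pw_j|^2$ is weakly lower semicontinuous, and the other terms of $a$ converge. This gives (20). For (21), take $\psi_j=0$ and use $\langle\mu_j,\zeta P_j\rangle=0$. ∎

**Lemma 4.** *There is $\delta_0>0$ such that, for solutions in $B_1$:*

(i) *if $f\ge1/2$ and $\|y\|_1\le\delta_0$, then $y=0$ in $B_{1/2}$;*

(ii) *if $\|y-1\|_1+\sup|f|\le\delta_0$, then $1/2\le y\le2$ in $B_{1/2}$, so that $\mu=0$ and $y$ is continuous there.*

*Proof.* (i) This is an energy argument of the kind used in [11]. Put $\varepsilon=\|y\|_1$. By (7), with $y_2=f_2=0$, the $H^p$ and $L^1$ norms of $y$ on $B_{1/2}$ are at most $C\varepsilon$ and $C\varepsilon^2$ respectively. Interpolation gives $\|y\|_{1/2}\le(\tau+C_\tau\varepsilon)\varepsilon$ for every $\tau>0$. For small $\varepsilon$ this is at most $2^{-n}\varepsilon$, so the argument can be repeated for $2^ny(x/2)$. Iterating about each point of $B_{1/2}$, starting from radius $1/2$, shows that $y$ vanishes at its Lebesgue points there.

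(ii) Apply Lemma 3 with $P_j=1$ and zero load. By density we may take $\psi=w\pm\varphi$ on $\operatorname{supp}\zeta$, so every limit $w$ is polyharmonic. Interior estimates and an argument by contradiction give constants $\rho\le1/2$, $\delta$ and $C$ with the following property. If $\|y-1\|_1\le\varepsilon\le\delta$ and $|f|\le\delta\varepsilon$, then $\|y-c\|_\rho\le\varepsilon/4$ for a constant $c$ with $|c-1|\le C\varepsilon$.

The function $y(\rho x)/c$ then satisfies the same hypotheses with $\varepsilon/2$. Iterating about each point of $B_{1/2}$, we find that the mean values of $y$ converge to a number in $[1/2,2]$. ∎

### 6.2. A single sheet

Let $G=\{|x'|<1,\ \lambda^{-2/3}<x_d<\lambda^{2/3}\}$.

**Lemma 5.** *For each $\tau>0$ there is $\varepsilon>0$ with the following property. Let $y$ be a solution in $B_{4\lambda}$ with $|f|\le2$ and $\|y-Y(x_d)\|_{4\lambda}\le\varepsilon$. Then, in $G$, $y$ is continuous and bounded by a fixed constant, and its zero set is the graph of a function $\gamma\in C^{n-2}$. The multiplier there is $\sigma(x')\delta(x_d-\gamma(x'))$, with $\sigma$ continuous, and*

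$$|\gamma-1|+|\nabla\gamma|+|\sigma-m|\le\tau.$$

*Proof.* We compare $y$ with the functions

$$P_\pi=(x_d-\eta(x'))^2R(x)+(-1)^ps\,\frac{(x_d-\eta(x'))_+^{n-1}}{(n-1)!},\qquad\pi=(\eta,R,s),$$

where $\eta$ and $R$ are polynomials of degree at most $n-2$, and $s$ is a number. Near $x_d=1$ we have $Y=P_{\pi_0}$, with $\pi_0=(1,R_0(x_d),m)$ and $R_0(1)>0$. For $\pi$ near $\pi_0$, and in a fixed thin slab over $|x'|<2$, the function $P_\pi$ is comparable to $(x_d-\eta)^2$. It is a solution there, with a uniformly bounded load and with multiplier $s(1+|\nabla\eta|^2)^p\delta(x_d-\eta)$.

*One step.* We claim that there are $\rho<1$, $\delta$ and $C$ as follows. Let $|\pi-\pi_0|\le\delta$ and $r\le\delta$. Let $x_0$ lie on the graph of $\eta$, with $|x_0'|\le1$, and suppose that

$$\|y-P_\pi\|_{x_0,r}\le r^{n-1/2}. \tag{22}$$

Then (22) also holds with a parameter $\tilde\pi$, radius $\rho r$ and center $(x_0',\tilde\eta(x_0'))$, where

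$$\tilde\eta=\eta+r^{n-3/2}q_0\Big(\frac{x'-x_0'}r\Big),\qquad\tilde R=R+r^{n-5/2}q_1\Big(\frac{x-x_0}r\Big),\qquad\tilde s=s+r^{1/2}q_2. \tag{23}$$

Here $q_0,q_1,q_2$ are polynomials of degrees at most $n-2$, $n-3$ and $0$, with coefficients bounded by $C$.

Fix $\rho$ so that the bound (19) for (L$_0$), with $\beta=n-1/4$, is at most $\frac12\rho^{n-1/2}$. The minimizing $\ell$ then has bounded coefficients, and this will determine $C$. Suppose that the claim fails along a sequence with $\delta\to0$.

Rescale $B_r(x_0)$ to $B_1$ and divide by $r^{n-1}$. The loads become $O(r)$, so Lemma 3 applies with $\varepsilon_j=r^{1/2}$. The rescaled graphs $\eta_j$ tend smoothly to zero, and $P_j\ge cr^{3-n}(x_d-\eta_j)^2$. As $w_j\ge0$ on these graphs, (21) shows that $w=0$ on $x_d=0$.

For a smooth compactly supported $\psi$ vanishing on this plane, put

$$\psi_j=\psi(x',x_d-\eta_j(x'))+C_\psi\varepsilon_jr^{n-3}.$$

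Completing the square gives $P_j+\varepsilon_j\psi_j\ge0$ when $C_\psi$ is large. Also $\varepsilon_j^{-1}\langle\mu_j,\zeta\psi_j\rangle=O(r^{n-3})\to0$. Thus (20) gives $a(w,\zeta(w-\psi))\le0$. By density, $w$ solves (L$_0$).

Write the function $\ell$ supplied by Lemma 2 as

$$\ell=-2R_0(1)x_dq_0(x')+x_d^2q_1(x)+(-1)^pq_2\frac{(x_d)_+^{n-1}}{(n-1)!},$$

and define $\tilde\pi$ by (23). Direct substitution gives

$$r^{1/2-n}(P_{\tilde\pi}-P_\pi)(x_0+rx)\to\ell(x)$$

uniformly in $B_1$. The center moves by $o(r)$. Hence the new error, divided by $r^{n-1/2}$, tends to $\|w-\ell\|_\rho\le\frac12\rho^{n-1/2}$. This contradiction proves the claim.

*Iteration.* Fix a small radius $r_1$, and then take $\varepsilon$ so small that (22) holds with $\pi_0$ and $r_1$ at every center $(z,1)$, $|z|\le1$. The step at radius $r_j$ changes $\pi$ by $O(r_j^{1/2})$. The iteration therefore continues indefinitely and converges to a parameter $\pi_z=(\eta_z,R_z,s_z)$, with $|\pi_z-\pi_0|\le Cr_1^{1/2}$.

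Put $\gamma(z)=\eta_z(z)$ and $x_z=(z,\gamma(z))$. Then $|\gamma-1|\le Cr_1^{n-3/2}$. By (23), the step at radius $r_j$ changes $P_\pi$ by at most $Cr_j^{1/2}r^{n-1}$ on $B_r(x_z)$, for $r\ge r_j$. Summation gives

$$\|y-P_{\pi_z}\|_{x_z,r}\le Cr^{n-1/2},\qquad r\le r_1/2. \tag{24}$$

*The zero set.* Let $x=x_z+te_d$, with $0<|t|\le r_1/4$. Rescale $y/P_{\pi_z}(x)$ from $B_{\kappa|t|}(x)$ to $B_1$. By (24), its distance from one is at most $C\kappa+C_\kappa|t|^{n-5/2}$, and its load is $O(|t|^{n-2})$. If $\kappa$ and then $r_1$ are small, Lemma 4(ii) shows that $y$ is continuous and comparable to $t^2$ near $x$.

At the remaining points of $G$ off the graph, $Y$ has a positive lower bound. There Lemma 4(ii) applies on small balls once $\varepsilon$ is small enough. So $y$ vanishes exactly on the graph, and the graph carries $\mu$.

*Regularity.* Let $r=|x_z-x_{\bar z}|$ be small. The function $r^{1-n}(P_{\pi_z}-P_{\pi_{\bar z}})(x_{\bar z}+rx)$ has bounded derivatives of order $n-1$. By (24), its norm in $L^2(B_1)$ is $O(r^{1/2})$. Interpolation bounds its gradient by $Cr^\varsigma$ for some $\varsigma\in(0,1)$.

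Now $\partial_dP_{\pi_{\bar z}}(x_{\bar z})=0$, whereas $|\partial_dP_{\pi_z}|\ge c|x_d-\eta_z|$. Hence

$$|\gamma(\bar z)-\eta_z(\bar z)|\le Cr^{n-2+\varsigma}.$$

This implies first that $r\le C|z-\bar z|$. The converse of Taylor's theorem then gives $\gamma\in C^{n-2}$ and $\nabla\gamma(z)=\nabla\eta_z(z)$. In particular $y$ is continuous across the graph.

Finally, test the two multipliers with a smooth function at scale $r$ about $x_z$. By (24), the results differ by $O(r^{d-1/2})$. The mollifications of the projection of $\mu$ on the $x'$ variables therefore converge locally uniformly to $\sigma(z)=s_z(1+|\nabla\gamma(z)|^2)^p$. This function is thus continuous and is the density of the projection. Taking $r_1$ small in terms of $\tau$ completes the proof. ∎

### 6.3. Improvement at the limiting surface

**Lemma 6.** *Let $0<\alpha<\alpha_p$. There are $\delta$, $C$ and a negative integer power $\rho$ of $\lambda$ with the following property. Let $y$ be a solution in $B_1$ with continuous load, and suppose that*

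$$\|y-Y(x_d)\|_1\le\varepsilon\le\delta,\qquad|f-1|\le\delta\varepsilon.$$

*Let $v$ be a unit vector with $v_d\ge1/2$. Then there are $\theta$, a unit vector $e$ and a point $x_1\in\mathbb Rv$ such that $|\theta-1|+|e-e_d|+|x_1|\le C\varepsilon$ and*

$$\|y-f(x_1)Y_\theta((x-x_1)\cdot e)\|_{x_1,\theta\rho}\le f(x_1)(\theta\rho)^n\rho^\alpha\varepsilon. \tag{25}$$

*Proof.* Choose $\beta\in(n+\alpha,n+\alpha_p)$, and then $\rho$ with $C_\beta\rho^\beta\le\frac12\rho^{n+\alpha}$. Suppose that the assertion fails along a sequence with $\delta\to0$. Apply Lemma 3 with $P_j=Y(x_d)$. Since $w_j\ge0$ on the zero set of $Y$, (13) and (21) give $w\in V$. We show that $w$ solves (L).

For a smooth function $h(x')$, the constraint at height $t_k+\varepsilon_jh$ gives

$$\frac{w_j(x',t_k)}{\varepsilon_j}\ge-\frac{Y(t_k+\varepsilon_jh)}{\varepsilon_j^2}-\frac1{\varepsilon_j}\int_{t_k}^{t_k+\varepsilon_jh}\partial_dw_j\,dx_d.$$

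As $w_j\to w$ strongly in $H^2_{\rm loc}$, the right side tends in $L^2_{\rm loc}(dx')$ to $-\frac12Y''(t_k)h^2-h\,\partial_dw$. Let $h$ approximate $-\partial_dw/Y''(t_k)$, and sum over $k$ by Fatou's lemma. We obtain

$$\liminf_j\varepsilon_j^{-1}\langle\mu_j,\zeta w_j\rangle\ge\tfrac12\sum_k\kappa_k\int_{x_d=t_k}\zeta(\partial_dw)^2=\tfrac12b(w,\zeta w). \tag{26}$$

Next let $\psi\in V$ be smooth, with compact support in $\{x_d>0\}$. For $\tau>0$ put

$$\psi_j=\psi+\varepsilon_j\sum_k\chi_k(x_d)\left[\frac{(\partial_d\psi(x',t_k))^2}{2Y''(t_k)}+\tau\right].$$

The sum runs over the finitely many planes meeting $\operatorname{supp}\psi$, and $\chi_k\ge0$ is a narrow bump equal to one near $t_k$.

The function $Y+\varepsilon_j\psi$ can be negative only at heights $t_k+\varepsilon_jh$ with $|h|\le C$. At such points,

$$\varepsilon_j^{-2}(Y+\varepsilon_j\psi_j)=\frac{(Y''(t_k)h+\partial_d\psi(x',t_k))^2}{2Y''(t_k)}+\tau+o(1)>0.$$

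So $\psi_j$ is admissible in (20). Using (26) and letting $\tau\to0$, we find

$$a(w,\zeta(w-\psi))+\tfrac12b(w,\zeta w)-\tfrac12b(\psi,\zeta\psi)\le0.$$

By density we may take $\psi=w-s\varphi$ on $\operatorname{supp}\zeta$, where $\varphi\in V$ and $\zeta=1$ near $\operatorname{supp}\varphi$. Letting $s\to0$ from both sides gives (16).

Lemma 2 now supplies $\ell\in\mathcal P$, with bounded coefficients, such that $\|w-\ell\|_\rho\le\frac12\rho^{n+\alpha}$. The space $\mathcal P$ is exactly the tangent space at $Y(x_d)$ to the family $Y_\theta((x-x_1)\cdot e)$, $x_1\in\mathbb Rv$. We can therefore choose parameters within $C\varepsilon_j$ of $(1,e_d,0)$ for which the profile equals $Y+\varepsilon_j\ell+o(\varepsilon_j)$. Since $f(x_1)=1+o(\varepsilon_j)$, (25) holds for large $j$, a contradiction. ∎

### 6.4. The junction conditions summarized

**Theorem 4.** *Let $p\ge3$, $d\ge2$ and $0<\alpha<\alpha_p$. There are $\varepsilon_0>0$, an integer $k_0$ and a cylinder $Q$ about the origin with the following property. Let $y$ be a solution in $B_1$ such that*

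$$\|y-Y(x_d)\|_1+\|f-1\|_{C^\alpha(B_1)}<\varepsilon_0. \tag{27}$$

*Then $y$ is continuous in $Q$, and the following statements hold there.*

(i) *There are functions $\gamma\in C^{1,\alpha}$ and $\gamma_{k_0}>\gamma_{k_0+1}>\dots>\gamma$, each $\gamma_k$ of class $C^{2p-2}$, such that*

$$\{y=0\}=\{x_d\le\gamma(x')\}\cup\bigcup_{k\ge k_0}\Gamma_k,\qquad\Gamma_k=\{x_d=\gamma_k(x')\}. \tag{28}$$

(ii) *There are positive continuous functions $\sigma_k(x')$ such that*

$$\mu=f1_{\{x_d<\gamma\}}\,dx+\sum_{k\ge k_0}\sigma_k\,\mathcal H^{d-1}|_{\Gamma_k}. \tag{29}$$

(iii) *Let $x_z=(z,\gamma(z))$, and let $e(z)$ be the upward unit normal to the graph of $\gamma$. There is a positive function $\theta\in C^\alpha$ such that, for small $r$,*

$$\|y-f(x_z)Y_{\theta(z)}((x-x_z)\cdot e(z))\|_{x_z,r}\le C\varepsilon_0r^{n+\alpha}. \tag{30}$$

*Moreover, uniformly in $z$ on compact subsets of the base of $Q$,*

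$$\lambda^k\operatorname{dist}(x_z,\Gamma_k)\to\theta(z),\qquad\lambda^k\sigma_k(z)\to m\,f(x_z)\theta(z). \tag{31}$$

*Proof.* Fix an integer power $r_*\le1/2$ of $\lambda$. Take $Q=\{|x'|<r_Q,\ |x_d|<r_Q\}$, where $r_Q=\lambda^{1/2-k_0}$ and $k_0$ is so large that $40\lambda r_Q\le r_*$.

*The expansion.* For $|z|<r_Q$, start on $B_{r_*}((z,0))$, normalizing the load to be one at the center. Put $\varepsilon=C_1\varepsilon_0$, with $C_1$ large and fixed. Apply Lemma 6 repeatedly, always taking for $v$ the original vertical direction.

At stage $j$ we have a center $x_j$ on the vertical line through $z$, a normal $e_j$, and a radius $r_j=\theta_j\rho^jr_*$. Rescale this ball to $B_1$, rotate $e_j$ to $e_d$, and divide by $f(x_j)r_j^n$. Because $\rho$ is a power of $\lambda$, the profile becomes $Y(x_d)$ again, and the error is at most $\rho^{j\alpha}\varepsilon$. The new load differs from one by at most $C\varepsilon_0r_j^\alpha\le\delta\rho^{j\alpha}\varepsilon$. Lemma 6 then gives

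$$|\theta_{j+1}-\theta_j|+|e_{j+1}-e_j|+r_j^{-1}|x_{j+1}-x_j|\le C\rho^{j\alpha}\varepsilon.$$

For small $\varepsilon_0$ the process therefore continues indefinitely. Its limits define $\theta(z)$, $e(z)$ and $x_z=(z,\gamma(z))$, with $|\theta-1|+|e-e_d|+|\gamma|\le C\varepsilon_0$. On the $j$-th ball, the $j$-th profile differs from the limiting one by at most $C\rho^{j\alpha}\varepsilon r_j^n$. This proves (30) for $r\le r_*/2$.

*The limiting surface.* Let $r$ be a power of $\lambda$ with $r/\lambda<|x_z-x_{\bar z}|\le r$. Compare the two expansions (30) on $B_{2r}(x_z)$, and rescale. Using the Hölder bound on $f$, we obtain

$$\|Y_{\theta(z)}(x\cdot e(z))-Y_{\theta(\bar z)}(x\cdot e(\bar z)-h)\|_{0,2}\le C\varepsilon_0r^\alpha,$$

where $h=(x_{\bar z}-x_z)\cdot e(\bar z)/r\in[-1,1]$. This forces $h$ to be small, since $Y(\cdot-h)\ne Y$ on $(-2,2)$ for $h\neq0$.

The functions $Z,Y',x_1Y',\dots,x_{d-1}Y'$ are linearly independent. Near $(1,e_d,0)$, the parameters $(\theta,e,h)$ are therefore Lipschitz functions of the profile. Consequently

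$$|\theta(z)-\theta(\bar z)|+|e(z)-e(\bar z)|+|h|\le C\varepsilon_0r^\alpha.$$

Thus $r\le C|z-\bar z|$, the graph of $\gamma$ is $C^{1,\alpha}$ with normal $e$, and $\theta\in C^\alpha$.

*The contact set.* Let $x=x_z-te_d\in Q$, with $t>0$. The profile in (30) vanishes on $B_{t/2}(x)$. After rescaling, Lemma 4(i) gives $y=0$ near $x$.

For each $k\ge k_0$, (30) shows that $\lambda^{kn}y(x_z+\lambda^{-k}x)$ is within $C\varepsilon_0$ of $Y(x_d)$ on $B_{4\lambda}$. Apply Lemma 5 with a small fixed $\tau$. On the segment

$$\lambda^{-k-2/3}<x_d-\gamma(z)<\lambda^{-k+2/3},\qquad x'=z,$$

the function $y$ has exactly one zero $\gamma_k(z)$, and $|\lambda^k(\gamma_k-\gamma)-1|\le\tau$. For nearby $z$ these zeros lie on the same local graph, so $\gamma_k\in C^{n-2}$. The segments cover the part of $Q$ above the graph of $\gamma$. The bound in Lemma 5 gives $y\le C(x_d-\gamma)_+^n$, so $y$ is continuous across that graph. This proves (i).

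*The multiplier.* Lemma 5 gives the surface densities, and $\mu=f$ on $A$. Testing (4) with a cutoff and using (30) gives $\mu(B_r(x_z))\le Cr^d$. The graph of $\gamma$ therefore carries no mass, which proves (ii).

Finally rescale about $x_z$ by $\theta(z)\lambda^{-k}$, rotate $e(z)$ to $e_d$, and normalize the load at $x_z$. By (30), the distance from $Y(x_d)$ is now $O(\lambda^{-k\alpha})$. Lemma 5 applies with $\tau\to0$ as $k\to\infty$, and (31) follows. ∎

We call a junction point *laminated* if, after a change of variables as in Note 2, the hypothesis (27) holds and the point lies in $Q$.

**Corollary.** *If the solution of (I) has a laminated junction point, then so does the solution for every load sufficiently close in $C^\alpha$. Such data exist for every $p\ge3$ and every $D$.*

*Proof.* Condition (27) is open, and $y$ depends continuously on $f$. For an example take $f=1$ and $y_0=Y(x_d-h)$, where the plane $x_d=h$ meets $D$. ∎

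## 7. A third order problem

For $p=3$, problem (I) is the control of Poisson's equation, the cost being the Dirichlet integral of the source. Every $\alpha<1$ is allowed in Theorem 4, and numerically $\lambda\approx3.13$. In this case the particular profile need not be assumed in advance.

**Theorem 5.** *Let $p=3$, and let $f$ be Hölder continuous and positive near a junction point $x_0$. Suppose that, for some $r_j\to0$,*

$$\frac{y(x_0+r_jx)}{f(x_0)r_j^6}\to U(x\cdot e)\quad\text{in }L^2_{\rm loc}(\mathbb R^d),$$

*where $|e|=1$, $U=0$ for $t\le0$, and $U$ does not vanish identically near zero. Then either $U=t_+^6/720$, or $x_0$ is laminated.*

*Proof.* By Note 3, $U$ is a solution with load one. If $U>0$ for all $t>0$, then (8) gives $U=t_+^6/720$.

Otherwise $U(t_*)=U'(t_*)=0$ for some $t_*>0$. Two solutions which vanish near $-\infty$, and agree to second order at $t_*$, coincide for $t\le t_*$; to see this, test with their difference on that half-line. In particular $U''(t_*)>0$.

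Choose $\theta$ with $Y_\theta''(\theta)=\theta^4Y''(1)=U''(t_*)$. Then $U(t)=Y_\theta(t-t_*+\theta)$ for $t\le t_*$. Comparing the supports gives $\theta=t_*$. After a further rescaling by $\theta$, (27) holds for large $j$. ∎

The first alternative is the case $\nu=0$ left open by the condition of [2].

## 8. A fourth order problem

For $p=4$, problem (I) is the control of a plate, $\Delta^2y=u$, with the usual quadratic cost. Let $f=1$ and $\nu>0$, and let $D\subset\{x_d<8\nu\}$ meet the plane $x_d=0$. The function

$$y=\nu\frac{(x_d)_+^7}{7!}-\frac{(x_d)_+^8}{8!}$$

solves (I) for its own boundary data. Its junction satisfies the sign condition of [2], and its multiplier has the form found in [7] for order two.

By Lemma 4(i), an active region survives small changes of the load. By Theorem 1, however, there are loads arbitrarily close to one in $C^\infty$ for which no junction point is smooth and simple. In contrast, the solution with boundary data $Y(x_d)$ retains infinitely many sheets under all small Hölder perturbations of the load. Thus the absence of a sign obstruction at even order does not make the ordinary junction stable.

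## 9. Conclusions

We have studied junctions for the polyharmonic control problem with a constraint of order at least three. For generic smooth positive loads there are no smooth and simple junctions, and at odd orders there are no simple junctions at all.

Near the profile (15), with a nearly constant Hölder load, the junction conditions are (28)–(31). The junction surface carries no mass. The singular part of the multiplier lies instead on a geometric sequence of hypersurfaces, whose positions and densities are governed asymptotically by one Hölder continuous function on the junction surface.

Three questions remain open. We do not know whether laminated points are dense in the junction set for generic loads, whether the limiting surface is smooth when the load is smooth, or whether Theorem 2(ii) holds at even orders.
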